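# Optimal fused partial Gromov-Wasserstein plans with Euclidean distances and square loss never split equal-mass cells

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Fused Partial Gromov-Wasserstein (FPGW) transport aligns two tissues by a plan that may split a cell or discard a fraction of it. We ask whether doing so ever lowers the cost. For balanced transport, concavity of the objective settles this question, but the partial objective is not concave. We prove that, with Euclidean distances, square loss, and positive structure weight and penalty, every locally optimal plan is nevertheless an extreme point of the set of sub-couplings. This holds for all finite, compactly supported measures. For equal-mass cells at distinct locations, every locally optimal plan is therefore a partial matching. We also determine which source geometries admit an optimal matching against every ℓ₁-embeddable target and every feature cost. They are those satisfying the polygonal (pure hypermetric) inequalities, and squared Euclidean and shortest-path distances can fail. Finally, for planar samples of separated unit-mass cells, the distance from any plan to the set of matchings is at most a constant times its excess cost, and the constant does not depend on the number of cells.

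## MAIN

Wang et al. introduced SpaOT [1], which aligns spatial omics samples by solving the FPGW problem of Bai et al. [2]. By default, it compares unsquared Euclidean distances under the square loss. The resulting plan is read as a correspondence between cells, although it is computed over fractional assignments. Can a fractional plan cost less than every actual correspondence?

Existing exactness results fall into two groups. In balanced transport, both marginals are fixed. The square-loss objective is then concave for distances of negative type, so some optimal plan is a vertex. This was observed by Maron and Lipman [3], developed in [4, 5], and recently surveyed by Vayer [6]. In semi-relaxed transport, one marginal is unconstrained, and Clark, Needham and Weighill [7] showed that optimal plans from a finite source are maps. Neither argument applies to partial transport, where the marginals vary and cells still compete for capacity. Recent work treats unbalanced objectives as differences of convex functions [8] and bounds integrality gaps for balanced graph comparison [9]. We know of no exactness theorem for partial Gromov-Wasserstein transport, with or without features.

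Here we show that the default FPGW objective is concave along every edge of the feasible polytope, although it can be strictly convex in other directions. The reason is that edge directions are integer matrices with very small marginals. This gives exactness for the penalized problem and for the mass-constrained problem of Chapel et al. [10]. It also shows that partial transport needs a condition on the geometry which negative type does not supply.

## RESULTS

### Overview of the curvature inequality

Let $Q$ be the quadratic form of the square-loss Gromov-Wasserstein term. Place two source cells at $0,2$ and two target cells at $0,1$ on a line. The perturbation

$$z=\begin{pmatrix}1&-1\\1&-1\end{pmatrix}$$

preserves total mass and has $Q(z)=8$. No choice of penalty or features makes this objective concave.

The edges of the polytope point in more special directions, made of alternating cycles and paths. Write both distance matrices as non-negative sums of cuts. Along such a direction, each pair of cuts contributes products of integers that differ by at most one, and these products are non-negative. The one exception occurs for two opposite paths, where the integers can differ by two. The remaining terms of the loss absorb this exception by completing a square (**Proposition 1**).

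### Euclidean FPGW selects vertices and can be rounded without loss

For ℓ₁-embeddable distances, including Euclidean ones, every plan can be rounded to a vertex at no extra cost (**Theorem 1**). This remains true with a prescribed total mass, forbidden pairs, or lower and upper capacities. A randomized version is lossless in expectation and does not read the geometry or the features.

For Euclidean distances, every local minimizer of the penalized problem is already extreme, for discrete and continuous measures alike (**Theorem 2**). When locations are distinct, cells have unit mass and spots have integer capacities, each cell is assigned whole to one spot or discarded (**Corollary 1**). The transported mass is then an integer, so no positive penalty reproduces a mass-constrained solution of non-integer mass.

### Polygonal inequalities characterize exactness

A source geometry is exact against all ℓ₁-embeddable targets and all features if and only if it satisfies the triangle, pentagonal and higher odd polygonal inequalities (**Theorem 3**).

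Squared Euclidean distances fail with five cells. Place unit-mass sources at $0,1,2$ with scalar features $10,0,10$, and unit-mass targets at $0,3$ with features $0,0$. Use squared feature differences, weights $\omega_1=\omega_2=1/2$ and penalty $\lambda=20$ in Eq. (2). The best matchings of sizes 0, 1 and 2 cost 260, 220 and 214, whereas

$$\gamma=\frac12\begin{pmatrix}1&0\\1&1\\0&1\end{pmatrix}$$

costs 209. Counterexamples also exist for every distance exponent $r>1$, for shortest-path distances, and for a five-point metric of negative type (**Supplementary Note D**).

### Near-optimal planar plans are close to matchings

Suppose both samples are planar, masses are one, and cells within each sample are at least $h$ apart. With Euclidean distances, a plan within $\varepsilon$ of the optimal cost lies within entrywise ℓ₁ distance $O(\varepsilon/\min\{\omega_2h^2,\lambda\})$ of a matching that costs no more (**Theorem 4**). The implied constant is absolute.

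## DISCUSSION

SpaOT allows the structural distance to be raised to any power $r\ge1$. Under the square loss, its default $r=1$ is the only such power for which unit-mass Euclidean samples always admit an optimal matching. Balanced transport does not see this distinction, since all powers $1\le r\le2$ have negative type. With the default and equal-mass cells at distinct locations, fractional entries show that a plan is not a local minimizer of the unregularized objective. They should not be read as ambiguity detected by that objective.

The results have limitations. They do not give an efficient global solver, and Frank-Wolfe stationary points need not be local minimizers, although they can still be rounded. The theorems are not asserted for learned barycenter structure matrices. We do not know whether exactness holds when both geometries are only hypermetric, and Theorem 4 is proved only in the plane.

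## METHODS

### The discrete FPGW problem

A *structure matrix* is symmetric and non-negative with zero diagonal. Let $A=(a_{ii'})$ and $B=(b_{jj'})$ be structure matrices of sizes $n$ and $m$. Let $p,q$ be positive mass vectors and $C\in\mathbb R^{n\times m}$ a feature cost. Write $s(\cdot)$ for the sum of entries, and set

$$Q(z)=\sum_{i,i',j,j'}(a_{ii'}-b_{jj'})^2z_{ij}z_{i'j'}.\tag{1}$$

Throughout, $\omega_1\ge0$ and $\omega_2,\lambda>0$. The square-loss FPGW problem [1, Eq. (9)] minimizes

$$F(\gamma)=\omega_1\langle C,\gamma\rangle+\omega_2Q(\gamma)+\lambda\big(s(p)^2+s(q)^2-2s(\gamma)^2\big)\tag{2}$$

over $\Gamma_\le(p,q)=\{\gamma\ge0:\gamma\mathbf1\le p,\ \gamma^\top\mathbf1\le q\}$. The coefficient of $t^2$ in $F(\gamma+tz)$ is

$$D(z)=\omega_2Q(z)-2\lambda s(z)^2.\tag{3}$$

The marginals of $z$ are always denoted $u=z\mathbf1$ and $v=z^\top\mathbf1$. For unit masses, a *partial matching* is a 0/1 element of $\Gamma_\le$.

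**Cuts.** Let $\Delta_S(i,i')$ equal 1 if exactly one of $i,i'$ lies in $S$, and 0 otherwise. A structure matrix is *ℓ₁-embeddable* if it is a non-negative combination of such matrices [11]. Euclidean distance matrices qualify, because in $\mathbb R^d$

$$\|x-x'\|=c_d\int_{\mathbb S^{d-1}}\int_{\mathbb R}\big|\mathbf1_{\langle x,\theta\rangle>t}-\mathbf1_{\langle x',\theta\rangle>t}\big|\,dt\,d\theta,\qquad c_d>0.\tag{4}$$

**Proposition 1 (Curvature in integer directions).** Let $A,B$ be ℓ₁-embeddable and let $z$ be an integer matrix.

(a) If $u=e_i-e_{i'}$ and $v=e_j-e_{j'}$, where $i=i'$ or $j=j'$ is allowed, then
$$Q(z)\le-2(a_{ii'}-b_{jj'})^2.$$

(b) If $u=e_i$ and $v=e_j$, then $Q(z)\le0$.

The proof is in **Supplementary Note A**. It extends to pairs of cuts the classical argument that ℓ₁ metrics are hypermetric [11].

### Rounding algorithm

**Capacity polytopes.** A *capacity polytope* $\mathcal P$ is a non-empty subset of $\Gamma_\le(p,q)$ defined by closed interval constraints on entries, row sums, column sums and total mass. Fixing the total mass gives the mass-constrained problem.

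View a plan as a circulation on the sources, the targets and two terminals $o,o'$. The arcs $o\to i$, $i\to j$ and $j\to o'$ carry the row sums, entries and column sums. The *return arc* $o'\to o$ carries the total mass. For $\Gamma_\le$ itself, the respective intervals are $(-\infty,p_i]$, $[0,\infty)$, $(-\infty,q_j]$ and $\mathbb R$.

An arc is *free* if its value is interior to its interval. Sending one unit around a simple undirected cycle changes the plan by a non-zero matrix $z$, called a *circuit*.

**Algorithm 1: Circuit rounding**

> **Input:** $\gamma\in\mathcal P$. **Output:** a vertex of $\mathcal P$.
>
> Set $W=\emptyset$. For each arc in turn, starting with the return arc:
>
> 1. If the arc is free, add it to $W$.
> 2. If $W$ contains a cycle, take its circuit $z$ and the largest $t_+,t_->0$ with $\gamma+t_+z,\ \gamma-t_-z\in\mathcal P$. Move to the first point with probability $t_-/(t_++t_-)$, and otherwise to the second.
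> 3. Remove from $W$ all arcs that are no longer free.

The scheme is pipage or dependent rounding [12, 13]. The principle that concavity along edges suffices for vertex optimality is also known [14], and edge directions are used for random objectives in [3]. What is new is that FPGW has the required concavity.

**Theorem 1 (Lossless rounding).** Let $A,B$ be ℓ₁-embeddable, and let $\gamma$ lie in a capacity polytope. In $O(nm(n+m))$ arithmetic operations, Algorithm 1 returns a vertex $P$ with
$$\mathbb EP=\gamma,\qquad \mathbb EF(P)\le F(\gamma).$$
Choosing the cheaper endpoint at each step gives $F(P)\le F(\gamma)$ deterministically, in polynomially many operations. If all finite interval endpoints are integers, then $P$ is an integer matrix.

The proof is in **Supplementary Note B**.

### Extremality of local minimizers

For measures, $Q$, $F$ and $D$ are defined with integrals in place of sums. The set $\Gamma_\le(\mu,\nu)$ consists of the positive measures whose marginals satisfy $\gamma_1\le\mu$ and $\gamma_2\le\nu$.

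**Theorem 2 (Extremality).** Let $X\subset\mathbb R^d$ and $Y\subset\mathbb R^{d'}$ be compact, with Euclidean distances and finite positive Borel measures $\mu,\nu$. Let $C$ be a bounded Borel function on $X\times Y$. Every local minimizer of $F$ on $\Gamma_\le(\mu,\nu)$, in the total-variation norm, is an extreme point.

**Corollary 1 (Discrete plans).** Suppose each sample consists of distinct Euclidean points, and let $\gamma$ be a local minimizer on $\Gamma_\le(p,q)$.

(a) The support of $\gamma$ is a forest, and each tree contains at most one unit whose capacity is not exhausted.

(b) If $p,q$ are integer vectors, then $\gamma$ is an integer matrix.

(c) If all masses equal $\rho$, then $\gamma/\rho$ is a partial matching.

The proofs are in **Supplementary Note C**.

### Characterization of exact geometries

Call a structure matrix $A$ *polygonal* if

$$w^\top Aw\le0\quad\text{for all }w\in\{0,\pm1\}^n\text{ with }s(w)=1.\tag{5}$$

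These are the pure hypermetric inequalities [11]. By contrast, $A$ has *negative type* if $w^\top Aw\le0$ for all real $w$ with $s(w)=0$.

**Theorem 3 (Characterization).** Fix $\omega_1,\omega_2>0$ and a structure matrix $A$. The following are equivalent.

(a) $A$ is polygonal.

(b) For every ℓ₁-embeddable $B$ and all $p,q,C,\lambda$, the objective $F$ has a vertex minimizer on every capacity polytope.

(c) With unit masses, some partial matching minimizes $F$ on $\Gamma_\le$, for every target of $n+1$ distinct points on a line, every squared Euclidean feature cost and every $\lambda>0$.

The proof is in **Supplementary Note D**.

### Stability in the plane

**Theorem 4 (Size-independent stability).** There is an absolute constant $c>0$ with the following property. Let both samples lie in $\mathbb R^2$, with Euclidean distances, unit masses, and separation at least $h>0$ within each sample. For every $C$ and every $\gamma\in\Gamma_\le$, some partial matching $P$ satisfies

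$$F(P)+c\min\{\omega_2h^2,\lambda\}\sum_{i,j}|P_{ij}-\gamma_{ij}|\le F(\gamma).\tag{6}$$

When $\omega_1>0$, the coefficient is optimal up to the value of $c$.

The proof is in **Supplementary Note E**.

## REFERENCES

1. Wang, S. *et al.* Semi-metric optimal transport enables robust spatial multi-omics integration. Preprint (2026). doi:10.21203/rs.3.rs-10505162/v1
2. Bai, Y. *et al.* Fused partial Gromov-Wasserstein for structured objects. arXiv:2502.09934 (2025).
3. Maron, H. & Lipman, Y. (Probably) concave graph matching. *NeurIPS* **31** (2018).
4. Séjourné, T., Vialard, F.-X. & Peyré, G. The unbalanced Gromov Wasserstein distance: conic formulation and relaxation. *NeurIPS* **34** (2021).
5. Mémoli, F. & Needham, T. Comparison results for Gromov-Wasserstein and Gromov-Monge distances. *ESAIM: COCV* **30**, 78 (2024).
6. Vayer, T. On sparsity, extremal structure, and monotonicity properties of Wasserstein and Gromov-Wasserstein optimal transport plans. arXiv:2602.16265 (2026).
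7. Clark, R. A., Needham, T. & Weighill, T. Generalized dimension reduction using semi-relaxed Gromov-Wasserstein distance. arXiv:2405.15959 (2024).
8. Houry, G., Genans, F., Feydy, J. & Vialard, F.-X. A unified dual method for matching problems. arXiv:2609.39339 (2026).
9. Breitung, J., Gervens, T. & Grohe, M. Graph similarity meets optimal transport. arXiv:2611.05048 (2026).
10. Chapel, L., Alaya, M. Z. & Gasso, G. Partial optimal transport with applications on positive-unlabeled learning. *NeurIPS* **33** (2020).
11. Deza, M. & Laurent, M. *Geometry of Cuts and Metrics* (Springer, 1997).
12. Ageev, A. A. & Sviridenko, M. I. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. *J. Comb. Optim.* **8**, 307–328 (2004).
13. Gandhi, R., Khuller, S., Parthasarathy, S. & Srinivasan, A. Dependent rounding and its applications to approximation algorithms. *J. ACM* **53**, 324–360 (2006).
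14. Tardella, F. On a class of functions attaining their maximum at the vertices of a polyhedron. *Discrete Appl. Math.* **22**, 191–195 (1988/89).
15. Székely, G. J., Rizzo, M. L. & Bakirov, N. K. Measuring and testing dependence by correlation of distances. *Ann. Statist.* **35**, 2769–2794 (2007).
16. Lovász, L. Flows on measurable spaces. *Geom. Funct. Anal.* **31**, 402–437 (2021).
17. Ball, K. Eigenvalues of Euclidean distance matrices. *J. Approx. Theory* **68**, 74–82 (1992).

## SUPPLEMENTARY NOTES

### A. Proof of Proposition 1

Expanding the square gives

$$Q(z)=\sum_{i,i'}a_{ii'}^2u_iu_{i'}+\sum_{j,j'}b_{jj'}^2v_jv_{j'}-2I(z),\qquad I(z)=\sum_{i,i',j,j'}a_{ii'}b_{jj'}z_{ij}z_{i'j'}.\tag{7}$$

Write $A=\sum_S\alpha_S\Delta_S$ and $B=\sum_T\beta_T\Delta_T$ with non-negative coefficients. For fixed $S,T$, define the integers
$$k=z(S\times T),\qquad \sigma=u(S),\qquad \tau=v(T),\qquad s=s(z),$$
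where evaluation on a set means summation over it. The sums of $z$ over $S\times T^c$, $S^c\times T$ and $S^c\times T^c$ are $\sigma-k$, $\tau-k$ and $k+s-\sigma-\tau$. Only opposite blocks are separated by both cuts. Hence

$$I(z)=2\sum_{S,T}\alpha_S\beta_TK_{S,T},\qquad K_{S,T}=k(k+s-\sigma-\tau)+(k-\sigma)(k-\tau).\tag{8}$$

A product of two integers is non-negative if they differ by at most one. It is at least $-1$ if they differ by two.

**Part (b).** Here $s=1$ and $\sigma,\tau\in\{0,1\}$, so both products in $K_{S,T}$ are non-negative. The marginal terms in (7) vanish, giving $Q(z)\le0$.

**Part (a).** Here $s=0$ and $\sigma,\tau\in\{0,\pm1\}$. If $\sigma\tau=0$, both products are non-negative. Otherwise one is a square and the other is at least $-1$. Therefore
$$K_{S,T}\ge-|\sigma||\tau|=-\Delta_S(i,i')\Delta_T(j,j').$$
It follows that $I(z)\ge-2a_{ii'}b_{jj'}$, and (7) gives
$$Q(z)\le-2a_{ii'}^2-2b_{jj'}^2+4a_{ii'}b_{jj'}=-2(a_{ii'}-b_{jj'})^2.\qquad\square$$

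### B. Proof of Theorem 1

A plan is a vertex exactly when its free arcs form a forest. Indeed, a cycle of free arcs allows a perturbation in both directions. Conversely, a two-sided perturbation is a non-zero circulation on free arcs, and its support contains a cycle.

Up to sign, circuits have the following types, with $i\ne i'$ and $j\ne j'$.

| Terminals visited | Type | $u$ | $v$ |
|---|---|---|---|
| Neither | Alternating cycle | $0$ | $0$ |
| Only $o$ | Even path | $e_i-e_{i'}$ | $0$ |
| Only $o'$ | Even path | $0$ | $e_j-e_{j'}$ |
| Both, using the return arc | Odd path | $e_i$ | $e_j$ |
| Both, avoiding the return arc | Two disjoint odd paths | $e_i-e_{i'}$ | $e_j-e_{j'}$ |

Proposition 1 gives $D(z)\le0$ in every case. Each step of Algorithm 1 adds $tz$ with conditional mean $\mathbb Et=0$. The conditional expected change in $F$ is therefore $\mathbb E[t^2]D(z)\le0$. In particular, one endpoint costs no more than the current plan.

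Each step makes at least one arc of the unique cycle in $W$ non-free, and non-free arcs never change. After each pass, $W$ is thus a forest containing all processed arcs that remain free. The output is a vertex. There are $nm+n+m+1$ passes, each costing $O(n+m)$ operations. The deterministic version adds two evaluations of $F$ per pass.

Finally, suppose the finite interval endpoints are integers. Arcs with non-integer values are free, and by flow conservation no node meets exactly one of them. If any exist, they contain a cycle, so a vertex has none. $\square$

### C. Proofs of Theorem 2 and Corollary 1

In this note, $|\zeta|=\zeta^++\zeta^-$ denotes the variation measure. We have $\gamma\pm\zeta\in\Gamma_\le(\mu,\nu)$ exactly when

$$|\zeta|\le\gamma,\qquad|\zeta_1|\le\mu-\gamma_1,\qquad|\zeta_2|\le\nu-\gamma_2.\tag{9}$$

Suppose $\gamma$ is not extreme, so that some $\zeta\ne0$ satisfies (9). We construct $\xi$ satisfying (9) with $D(\xi)<0$. Then
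$$F(\gamma+t\xi)+F(\gamma-t\xi)<2F(\gamma)\qquad(0<t\le1),$$
so $\gamma$ is not a local minimizer.

**Case 1: both marginals of $\zeta$ vanish.** This is the distance covariance argument of [15]. By (4) and the integral forms of (7) and (8),
$$Q(\zeta)=-8c_dc_{d'}\int\zeta\big(\{\langle x,\theta\rangle>t,\ \langle y,\theta'\rangle>t'\}\big)^2\,dt\,dt'\,d\theta\,d\theta'.$$
Suppose the integral is zero. For almost every $(\theta,\theta')$, the image of $\zeta$ under $(x,y)\mapsto(\langle x,\theta\rangle,\langle y,\theta'\rangle)$ then vanishes on almost every quadrant, and hence vanishes. The Fourier transform of $\zeta$ is zero on a dense set, forcing $\zeta=0$. Thus $D(\zeta)<0$, and we take $\xi=\zeta$.

**Case 2: some marginal is non-zero.** We first extract finite walks from $\zeta$ by path decomposition of a flow (compare [16]).

Let $V=X\sqcup Y$. Define a positive measure $f$ on $V\times V$ as $\zeta^+$ on $X\times Y$ and the transpose of $\zeta^-$ on $Y\times X$. Then $g=f_1-f_2$ equals $\zeta_1$ on $X$ and $-\zeta_2$ on $Y$. It is non-zero with total mass zero, so $g^+\ne0$. Put
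$$M=f_1+g^-=f_2+g^+.$$

Disintegrate $f(dv,dv')=M(dv)G(v,dv')$. Here $G$ is a sub-Markov kernel with stopping probability $1-G(v,V)=(dg^-/dM)(v)$. Since $MG=f_2$, induction gives
$$\sum_{k=0}^Lg^+G^k\le M\qquad\text{for all }L.$$
As $M$ is finite, the chain with initial measure $g^+$ stops almost surely. Choose $\ell$ such that the measure $\Pi$ of walks $\pi=(\pi_0,\dots,\pi_\ell)$ stopping after exactly $\ell$ steps is non-zero.

Under $\Pi$, the laws of $\pi_0$, of $\pi_\ell$, and of each pair $(\pi_{k-1},\pi_k)$ are bounded by $g^+$, $g^-$ and $f$, respectively. Since $g^+$ and $g^-$ are mutually singular, almost every walk has distinct ends. In particular, $\ell\ge1$. Fix a walk $\bar\pi\in\operatorname{supp}\Pi$ with distinct ends.

Walks in the support alternate between $X$ and $Y$. Let $z_\pi$ be the sum of $+\delta_{(x,y)}$ over steps $x\to y$ and $-\delta_{(x,y)}$ over steps $y\to x$. Telescoping gives, as measures on $V$,
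$$(z_\pi)_1-(z_\pi)_2=\delta_{\pi_0}-\delta_{\pi_\ell}.$$
Proposition 1 therefore applies to the finite integer matrix $z_{\bar\pi}$ or its negative. If both ends lie in one sample, then $D(z_{\bar\pi})\le-2\omega_2\|\bar\pi_0-\bar\pi_\ell\|^2<0$. Otherwise $D(z_{\bar\pi})\le-2\lambda<0$.

The associated bilinear form $D(z_\pi,z_{\pi'})$ is continuous in $(\pi,\pi')$. It is therefore negative on $U\times U$ for some neighborhood $U$ of $\bar\pi$, and $\Pi(U)>0$. Set
$$\xi=\frac1\ell\int_Uz_\pi\,d\Pi(\pi).$$
Then $D(\xi)<0$. The bounds on the laws give $-\zeta^-\le\xi\le\zeta^+$ and $-g^-\le\xi_1-\xi_2\le g^+$. Hence $|\xi|\le|\zeta|$, $|\xi_1|\le|\zeta_1|$ and $|\xi_2|\le|\zeta_2|$, so $\xi$ satisfies (9). $\square$

**Proof of Corollary 1.** By Theorem 2 and Note B, the free arcs form a forest. They include the support of $\gamma$. Two unsaturated units in one tree of the support would close a free cycle through the terminals, which proves (a). Parts (b) and (c) follow from integrality of vertices, after rescaling the polytope in (c). $\square$

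### D. Proof of Theorem 3

**(a) implies (b).** By Note B, it suffices to show $Q(z)\le0$ for every circuit. Put $H(w)=-w^\top Aw$. We first check that

$$H(w)\ge0\quad\text{for }w\in\{0,\pm1\}^n\text{ with }|s(w)|\le1.\tag{10}$$

For sums $\pm1$, this is (5). Suppose $s(w)=0$ and $w$ has $2k$ non-zero entries. The cases $k\le1$ are immediate. For $k\ge2$, apply (5) to the right side of the standard identity
$$(2k-2)H(w)=\sum_{i:w_i\ne0}H(w-w_ie_i).$$

Write $B=\sum_T\beta_T\Delta_T$. For each $T$, put $w=z\mathbf1_T$ and $\tau=v(T)$. Then $I(z)=\sum_T\beta_TJ_T$, where
$$J_T=2w^\top A(u-w)=H(w)+H(u-w)-H(u).$$
Each row of a circuit has at most one entry $+1$, at most one entry $-1$, and zeros elsewhere. Thus $w$ and $u-w$ have entries in $\{0,\pm1\}$. Their sums $\tau$ and $s(z)-\tau$ also lie in $\{0,\pm1\}$. By (10), $J_T\ge-H(u)$.

If $u=0$ or $u=\pm e_i$, then $H(u)=0$, so $I(z)\ge0$. The marginal terms in (7) are non-positive, and $Q(z)\le0$.

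Otherwise $u=e_i-e_{i'}$ and $v=e_j-e_{j'}$, with $j=j'$ allowed, and $H(u)=2a_{ii'}$. Rows $i$ and $i'$ each have one non-zero entry, so $w_i\in\{0,1\}$ and $w_{i'}\in\{0,-1\}$. When $\tau=0$, inequality (10) gives the better bound
$$J_T=H(w-e_i)+H(w+e_{i'})\ge0.$$
Hence $J_T\ge-2a_{ii'}\Delta_T(j,j')$ for every $T$. As in Note A, $Q(z)\le-2(a_{ii'}-b_{jj'})^2\le0$.

**(b) implies (c).** With unit masses, vertices of $\Gamma_\le$ are partial matchings.

**(c) implies (a).** Suppose (5) fails, with $\eta=w^\top Aw>0$. Relabel the sources so that $w_i=(-1)^{i+1}$ for $i\le N$ and $w_i=0$ otherwise, where $N$ is odd. Label the targets $0,\dots,n$. Let $P$ match each $i$ to $i$. Let $P'$ match $i$ to $i-1$ for $i\le N$ and agree with $P$ elsewhere.

The difference $z=P'-P$ has $u=0$ and $v=e_0-e_N$. If $T$ is the set of even targets, then $z\mathbf1_T=w$. Place even targets at $\eta$ and odd targets at $0$, so that $B=\eta\Delta_T$. Then $I(z)=-2\eta^2$, and
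$$Q(z)=-2\eta^2+4\eta^2>0.$$
Perturb the targets slightly to make them distinct while keeping $Q(z)>0$.

Define
$$C_{ij}=\Lambda\,\mathbf1_{(P+P')_{ij}=0}+\Lambda\,\mathbf1_{j\in\{0,N\}}+t_0\,\mathbf1_{(i,j)=(1,0)}.$$
Both $P$ and $P'$ pay $\Lambda$ exactly once. We can therefore choose $t_0$, independently of $\Lambda$ and $\lambda$, so that $F(P)=F(P')$.

Every matching of size $n$ uses target $0$ or target $N$. Within the support of $P+P'$, omitting target $0$ forces $P$, and omitting target $N$ forces $P'$. All other matchings of size $n$ thus pay $\Lambda$ at least twice. Fix $\Lambda$ large enough that $P,P'$ are optimal among matchings of this size.

To realize the cost by features, take $\phi_i=(e_i,0)$ and $\phi'_j=(-C_{\cdot j}/2,t_j)$ in $\mathbb R^{n+1}$. Choose the last coordinates so that all $\|\phi'_j\|^2$ equal one number $L$. Then $\|\phi_i-\phi'_j\|^2=C_{ij}+L+1$, and the added constant does not affect comparisons at equal mass.

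Finally, take $\lambda$ large enough that $P,P'$ also beat all smaller matchings. They are then optimal among all partial matchings, but
$$F\big((P+P')/2\big)=F(P)-\omega_2Q(z)/4<F(P).$$
So (c) fails. $\square$

**Examples.**

- *Powers.* For $r>1$, the points $0,1,2$ with structure $|x-x'|^r$ violate (5) at $w=(1,-1,1)$. The target can use the same exponent, with its two clusters $\eta^{1/r}$ apart.
- *Graphs.* If a connected unweighted graph has an induced $K_{2,3}$, its shortest-path matrix gives $w^\top Aw=4$ for $w=(1,1,1,-1,-1)$ on that subgraph.
- *Negative type.* Take groups of three and two points, with distance 5 within groups and 3 between them. This metric also gives $w^\top Aw=4$. Every zero-sum vector splits $A$-orthogonally into vectors summing to zero within one group and a multiple of $(2,2,2,-3,-3)$. The form equals $-5\|\cdot\|^2$ on the former and $-6$ on the latter vector, so the metric has negative type.

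### E. Proof of Theorem 4

Put $\mathbf n_\theta=(\cos\theta,\sin\theta)$ and $S(\theta,t)=\{i:\langle x_i,\mathbf n_\theta\rangle>t\}$. For any choice of origin, (4) becomes

$$A=\frac12\int_0^{2\pi}\int_0^\infty\Delta_{S(\theta,t)}\,dt\,d\theta.\tag{11}$$

We need a variant of Ball's size-independent bound for distance matrices [17] that uses only lines avoiding a disk.

**Lemma E.1.** There is an absolute $c_0>0$ such that, for planar points $x_i$ at least 1 apart, $w\in\{0,\pm1\}^n$ and $R\ge0$,
$$\int_0^{2\pi}\int_R^\infty w(S(\theta,t))^2\,dt\,d\theta\ge c_0\sum_{\|x_i\|\ge2R+2}w_i^2.$$

*Proof.* After a rotation, at least one sixth of the indices counted on the right have $|\arg x_i|\le\pi/6$. Call this set $J$. For $i\in J$ and $|\theta|\le\pi/6$, we have $\langle x_i,\mathbf n_\theta\rangle\ge R+1$. Fix a smooth probability density $\chi$ on the circle, supported in $(-\pi/6,\pi/6)$.

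For a smooth even function $f$ supported in $[-2,2]$ with integral zero, put
$$\Phi_f(x)=\int\chi(\theta)f(\langle x,\mathbf n_\theta\rangle)\,d\theta.$$
For $x=\varrho\,\mathbf n_\alpha$ with $\varrho\ge4$, substitution gives
$$\Phi_f(x)=\frac1\varrho\int f(t)G_\alpha(t/\varrho)\,dt,\qquad G_\alpha(y)=\frac{\chi(\alpha+\arccos y)+\chi(\alpha-\arccos y)}{\sqrt{1-y^2}}.$$
The functions $G_\alpha''$ are uniformly bounded on $[-1/2,1/2]$, and $f$ is orthogonal to $1$ and $t$. Taylor's theorem gives $|\Phi_f(x)|=O_f(\|x\|^{-3})$. The bound extends to $0<\|x\|<4$ because $\Phi_f$ is bounded. By planar packing, $\sum_{l\ne i}\|x_l-x_i\|^{-3}$ is bounded by an absolute constant. Hence

$$\sum_{l\ne i}\big|\Phi_f((x_l-x_i)/\epsilon)\big|\le L_f\epsilon^3\qquad(\epsilon>0).\tag{12}$$

Fix a smooth even $\psi$ supported in $[-1,1]$, with $\psi(0)=1$ and integral zero. Let $\varphi(y)=\int\psi'(t)\psi'(t+y)\,dt$. Both $\psi$ and $\varphi$ are admissible in (12). Fix $\epsilon\le1$ with $L_\psi\epsilon^3\le1/2$, and set
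$$g(\theta,t)=\frac1\epsilon\sum_{i\in J}w_i\,\psi'\!\left(\frac{t-\langle x_i,\mathbf n_\theta\rangle}{\epsilon}\right).$$
The product $\chi g$ vanishes for $t\le R$. Integrating first in $t$ and then using (12), we obtain
$$\iint\chi\,w(S)\,g=\sum_{i\in J}\sum_lw_iw_l\,\Phi_\psi\!\left(\frac{x_l-x_i}{\epsilon}\right)\ge\frac{|J|}2,$$
$$\iint\chi\,g^2=\frac1\epsilon\sum_{i,l\in J}w_iw_l\,\Phi_\varphi\!\left(\frac{x_l-x_i}{\epsilon}\right)\le L|J|,$$
where $L$ is absolute. Cauchy-Schwarz gives $\iint_{t>R}\chi\,w(S)^2\ge|J|/(4L)$. Since $\chi$ is bounded, the lemma follows. $\square$

**Curvature of cycles and single paths.** We claim that every alternating cycle, even path or odd path satisfies

$$D(z)\le-2\kappa\|z\|_F^2,\qquad\kappa=c\min\{\omega_2h^2,\lambda\},\qquad c=\tfrac12\min\{c_0,1/81\}.\tag{13}$$

Rescaling distances and replacing $\omega_2$ by $\omega_2h^2$, we may assume $h=1$. Exchanging the samples if necessary, assume an even path has both ends in the source. If $z$ visits $N$ sources, then $\|z\|_F^2\le2N$. Choose the source origin and $R$ as follows.

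- For a cycle, put the origin at distance at least 2 from all sources and take $R=0$.
- For an odd path, put it at the source end and take $R=0$.
- For an even path, put it at one end and let $R\ge1$ be the distance to the other.

In (8), we may take $\tau=0$ for every $T$, complementing $T$ if needed. All $K_{S,T}$ are non-negative by Note A. For $t>R$, the set $S(\theta,t)$ contains no end of the path. Thus $\sigma=0$ and $K_{S,T}=k(k+s)+k^2\ge k^2$. Equation (11) and Lemma E.1 give
$$I(z)\ge c_0\sum_{\|x_i\|\ge2R+2}\ \sum_T\beta_T(z\mathbf1_T)_i^2\ge c_0N_{\rm far},$$
where $N_{\rm far}$ counts visited sources with $\|x_i\|\ge2R+2$. The last inequality holds because each such source has a row $e_j-e_{j'}$, for which the inner sum is $b_{jj'}\ge1$.

By (7),
$$-D(z)\ge2\omega_2(R^2+c_0N_{\rm far})+2\lambda s(z)^2.$$
For a cycle, $N=N_{\rm far}$. For a path, packing gives $N-N_{\rm far}\le(4R+5)^2$. This is at most $81R^2$ for an even path, and equals 25 for an odd path, where $s(z)^2=1$. In each case $-D(z)\ge4\kappa N$, which proves (13).

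**Rounding.** Run Algorithm 1 on $\Gamma_\le$. The return arc enters the forest first and always remains free. Any cycle formed later that visits both terminals must therefore use it, so (13) applies at every step. Orthogonality of martingale increments gives
$$\mathbb EF(P)-F(\gamma)\le-2\kappa\,\mathbb E\|P-\gamma\|_F^2.$$
Each $P_{ij}$ is a Bernoulli variable with mean $\gamma_{ij}$, so
$$2\,\mathbb E\|P-\gamma\|_F^2=2\sum_{i,j}\gamma_{ij}(1-\gamma_{ij})=\mathbb E\sum_{i,j}|P_{ij}-\gamma_{ij}|.$$
Some outcome therefore satisfies (6).

**Optimality.** Take one cell in each sample and $\omega_1C=2\lambda$. The plan $\gamma=1/2$ costs $\lambda/2$ more than either matching and is at distance $1/2$ from both. The coefficient in (6) thus cannot exceed $\lambda$.

Next take one source, two targets at distance $h$, and $C=0$. The plan $(1/2,1/2)$ costs $\omega_2h^2/2$ more than the best matching and is at distance 1 from every matching. The coefficient thus cannot exceed $\omega_2h^2/2$. $\square$
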